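# Multi-Variable Branching: The Complexity of Choosing the Best Set

Claude

*Autonomous unpublished manuscript*

We study how to choose the set of variables whose sum, when branched on, gives the best dual bound. At the root node of a 0-1 knapsack problem with $n$ items, we show that a greedy procedure finds the best set by solving at most $2n$ linear programs. No disjunction with coefficients in $\{-1,0,1\}$ gives a better bound. The bound is at most $3/2$ times the integer optimum, and this ratio is tight. For 0-1 programs with a fixed number of constraints besides the variable bounds, we show that the best set can be found in polynomial time, also under the linear and product scoring rules. The same holds for disjunctions with polynomially bounded coefficients. Both restrictions are needed unless P = NP. The problem is NP-complete at knapsack nodes described by an unrestricted number of set branching constraints, and it is NP-hard at the root if arbitrary integer coefficients are allowed.

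*Key words:* 0-1 knapsack problem, branch and bound, multi-variable branching, strong branching, computational complexity

## 1. Introduction

A linear programming (LP) based branch and bound algorithm has to decide how to divide a node whose LP solution is fractional. Yang, Boland, and Savelsbergh (2021) study schemes that select a set $S$ of variables and branch on the sum $x(S)=\sum_{j\in S}x_j$. They judge a set by the larger of the LP values of the two children. Because there are exponentially many sets, their schemes either consider pairs only or grow a set one variable at a time. We ask how much these shortcuts lose, and whether the best set is in fact hard to find.

Our main setting is theirs, the 0-1 knapsack problem
$$\max\{px:\ wx\le b,\ x\in\{0,1\}^n\},$$
with positive integer data and $w_j\le b$ for all $j\in[n]=\{1,\dots,n\}$. To cover nodes below the root, we use the following notation for any 0-1 program with rational data. Let $P=\{x\in[0,1]^n: Ax\le b\}$ be its relaxation, where $A$ has $m$ rows. Let $x^*$ be an optimal vertex of $P$, assumed fractional, and let $z^{LP}=px^*$. For $\pi\in\mathbb Z^n$, put $\pi_0=\lfloor\pi x^*\rfloor$ and
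$$z^-(\pi)=\max\{px: x\in P,\ \pi x\le\pi_0\},\qquad z^+(\pi)=\max\{px: x\in P,\ \pi x\ge\pi_0+1\},$$
where $\max\emptyset=-\infty$. The dual bound after branching is
$$z(\pi)=\max\{z^-(\pi),z^+(\pi)\}.$$
We call $\pi$ *admissible* if $\pi x^*\notin\mathbb Z$. Otherwise, $z(\pi)=z^{LP}$. We identify a set with its incidence vector. A *best set* is an admissible set that minimizes $z(S)$, and $z^{SET}$ denotes this minimum.

Our first contribution concerns the root node of a knapsack problem. There, Algorithm 1 finds a best set, and it solves no more LPs than are needed to evaluate the fractional variable and all pairs containing it. As a consequence, the dynamic scheme B3 of Yang et al. (2021), which was proposed as a heuristic, is exact at the root when there are no ties. We also show that coefficients $-1$ never help at the root, and that the best set reduces the worst-case integrality gap from $2$ to exactly $3/2$.

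> **Algorithm 1: Best set at the root node of a 0-1 knapsack problem.**
>
> Let $s$ be the index of the fractional component of $x^*$, and let $S_1=\{s\}$. For $t=1,2,\dots$:
>
> 1. Maximize $px$ over $P$ twice, once subject to $x(S_t)=\lfloor x^*(S_t)\rfloor$ and once subject to $x(S_t)=\lceil x^*(S_t)\rceil$.
> 2. Let $x^t$ be an optimal vertex of the LP with the larger value, breaking ties arbitrarily.
> 3. If $x^t$ has a fractional component $j\notin S_t$, let $S_{t+1}=S_t\cup\{j\}$. Otherwise, let $T=t$ and return the first of $S_1,\dots,S_T$ with the smallest bound.

Our second contribution applies to every 0-1 program. For fixed $m$, we compute in polynomial time a list of sets such that every admissible set is matched or beaten, on both children at once, by a member of the list. At depth $d\ge1$ of a knapsack search tree, the list has $n^{O(d)}$ members. The result extends to disjunctions with polynomially bounded coefficients.

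Our third contribution shows that these restrictions are needed. Under the exponential time hypothesis, the exponent of the running time has to grow linearly with the number of branching constraints that describe the node. If coefficients are unrestricted, finding the best disjunction is NP-hard even for a single knapsack constraint.

Section 2 discusses earlier work. Section 3 treats the root node, and Section 4 treats programs with few constraints. Section 5 contains the hardness results, and Section 6 closes with open questions.

## 2. Relevant Literature

### 2.1. Selecting a disjunction

Owen and Mehrotra (2001) look for a good disjunction with coefficients in $\{-1,0,1\}$ by a neighborhood search that starts from a single variable. Karamanov and Cornuéjols (2011) use the disjunctions that underlie Gomory mixed integer cuts. Mahajan and Ralphs (2009) select disjunctions by solving auxiliary mixed integer programs. Mahajan and Ralphs (2010) prove that optimal selection is NP-hard, even for binary programs and restricted classes of disjunctions. Their results place no limit on the number of constraints. To our knowledge, the complexity for one constraint, or for a fixed number of them, has not been determined before.

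The closest work is that of Yang et al. (2021). Their Propositions 2 and 3 identify, in two special situations, the pair of variables that can improve on single-variable branching. The second variable is the one that becomes fractional in a child. Algorithm 1 repeats this step and is a search of the same kind as that of Owen and Mehrotra. What is new is the proof that it reaches a global optimum.

### 2.2. Strength of disjunctions

Dey et al. (2024) ask when a prescribed list of sparse disjunctions dominates all others of the same sparsity. Their lists do not depend on the instance, whereas ours do and have no sparsity restriction. For the knapsack problem, Bienstock and McClosky (2008) show that a simple disjunction reduces the integrality gap to a constant below $2$ (about $1.79$). Encz et al. (2025) analyze entire branch and bound algorithms as approximation schemes. Lower bounds on the size of entire trees are given by Chvátal (1980) for single-variable branching and by Gläser and Pfetsch (2024) for general disjunctions.

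## 3. The Best Set at the Root Node

We begin with an observation that holds for every 0-1 program. By the definition of $z(\pi)$,
$$x\in P,\quad px>z(\pi)\quad\Longrightarrow\quad \pi_0<\pi x<\pi_0+1. \tag{3.1}$$

**Lemma 1.** *The values $z^-(\pi)$ and $z^+(\pi)$ do not change if the branching inequalities are imposed as equations. Consequently,*
$$z(\pi)=\max\{px:\ x\in P,\ \pi x\in\mathbb Z\}.$$

*Proof.* Take a point of either child and move it toward $x^*$. Its objective value does not decrease, and at some point the branching inequality is tight. This proves the first claim. The second follows because every $x\in P$ with $\pi x\in\mathbb Z$ belongs to a child. □

In the rest of this section, $P=\{x\in[0,1]^n: wx\le b\}$. The next lemma adapts a familiar property of cardinality constrained knapsacks (Caprara et al. 2000).

**Lemma 2.** *Let $k$ be an integer. Every vertex $x$ of $P\cap\{x: x(S)=k\}$ is of one of three types:*

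*(a) $x$ is integral;*

*(b) $x$ has exactly one fractional component, which lies outside $S$, and $x$ is a vertex of $P$ with $wx=b$;*

*(c) $x$ has exactly two fractional components, which lie in $S$ and sum to one.*

*Proof.* Consider the equation $x(S)=k$, together with the knapsack constraint if it is tight. The columns of the fractional components in this system are linearly independent. Hence there are at most two such components, and at most one lies outside $S$. If one does, the knapsack constraint is tight. Since $x(S)$ is an integer, $S$ cannot contain exactly one fractional component. Only the three listed cases remain. □

**Theorem 1.** *Algorithm 1 stops with $T\le n$. Every admissible set $S$ contains one of the sets $S_t$ for which $z(S_t)\le z(S)$. Therefore the algorithm solves at most $2n$ LPs and returns a best set, and this set is contained in every other best set.*

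*Proof.* The first LP in Step 1 is feasible, because it contains the point obtained by rounding $x^*$ down. So $x^t$ exists, and $px^t=z(S_t)$ by Lemma 1. Since $|S_t|=t$, we have $T\le n$.

An admissible set $S$ contains $s$. Let $t$ be the largest index with $S_t\subseteq S$. We claim that $x^t(S)$ is an integer.

*Case 1: $t<T$.* Then $x^t$ is of type (b), and its only fractional component is the element of $S_{t+1}\setminus S_t$. By the choice of $t$, this element is not in $S$.

*Case 2: $t=T$.* Then $x^T$ is of type (a) or (c). Its fractional components, if any, lie in $S_T\subseteq S$ and sum to one.

The claim holds in both cases, so Lemma 1 gives $z(S)\ge px^t=z(S_t)$. The remaining assertions follow because the sets $S_t$ are nested. □

Theorem 1 also settles the problem under a size limit $k$: one of the first $k$ sets generated is best among all sets of size at most $k$. In particular, four LPs suffice for $k=2$.

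Scheme B3 of Yang et al. (2021) starts from $\{s\}$ and evaluates every way of adding one variable. It moves to the best extension if this strictly lowers the bound $z$, and stops otherwise.

**Corollary 1.** *If no two fractional vertices of $P$ have the same objective value, then B3, applied at the root with the score $\max\{z^-,z^+\}$, returns a best set.*

*Proof.* The proof of Theorem 1 shows that $S_{t+1}$ is the only one-variable extension of $S_t$ that can lower the bound, and that no extension of $S_T$ can.

Let $t+1<T$. Then $x^{t+1}$ is integral on $S_t$, so $z(S_t)\ge z(S_{t+1})$. The inequality is strict, because $x^t$ and $x^{t+1}$ are different fractional vertices of $P$. Thus, if $T\ge2$, B3 passes through $S_1,\dots,S_{T-1}$ and then moves to $S_T$ exactly when that lowers the bound. If $T=1$, it stays at $S_1$. □

To illustrate, take the example of Yang et al. (2021) with $p=(16,9,4,1)$, $w=(4,3,2,1)$, and $b=5.2$. Algorithm 1 proceeds as follows.

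| $t$ | $S_t$ | $x^t$ | $z(S_t)$ |
|---|---|---|---|
| 1 | $\{2\}$ | $(1,0,0.6,0)$ | 18.4 |
| 2 | $\{2,3\}$ | $(0.55,1,0,0)$ | 17.8 |
| 3 | $\{1,2,3\}$ | $(1,0,0,1)$ | 17 |

The assumption in Corollary 1 cannot be dropped. Consider the Chvátal instances analyzed by Yang et al. (2021), with odd $n\ge3$. They have $p=w$, any $(n-1)/2$ items weigh less than $b$, and any $(n+1)/2$ items weigh more. Each item is therefore the only fractional component of some optimal LP solution, so $z(S)=z^{LP}$ for every $S\ne[n]$. Hence B3 stops at once. Algorithm 1 returns $[n]$ and so recovers their three-node tree.

Next, we show that negative unit coefficients give no advantage.

**Proposition 1.** *At the root node, $z(\pi)\ge z^{SET}$ for every $\pi\in\{-1,0,1\}^n$.*

*Proof.* Suppose that $z(\pi)<z^{SET}$, and put $x^0=x^*$. The points $x^0,\dots,x^T$ have value at least $z^{SET}$, so they satisfy $\pi_0<\pi x^t<\pi_0+1$ by (3.1). Every $j\in S_T$ is the only fractional component of one of $x^0,\dots,x^{T-1}$, so $\pi_j\ne0$. It follows that $x^T$ is of type (c), with fractional components $i,j$ such that $\pi_i=1$ and $\pi_j=-1$.

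Let $x$ and $y$ be the points among $x^0,\dots,x^{T-1}$ whose fractional components are $i$ and $j$, respectively. Both have weight $b$. With rounding taken componentwise,
$$\pi\lfloor x\rfloor=\pi\lceil y\rceil=\pi_0,\qquad \pi\lfloor y\rfloor=\pi\lceil x\rceil=\pi_0+1. \tag{3.2}$$

Define $\phi(v)=(pv-z^{SET})/|wv-b|$. If $wv<b<wv'$, the point of weight $b$ on the segment $[v,v']$ has value at least $z^{SET}$ if and only if $\phi(v)+\phi(v')\ge0$. This inequality holds for the pairs $(\lfloor x\rfloor,\lceil x\rceil)$ and $(\lfloor y\rfloor,\lceil y\rceil)$. Adding the two shows that it also holds for $(\lfloor x\rfloor,\lceil y\rceil)$ or for $(\lfloor y\rfloor,\lceil x\rceil)$. By (3.2), we obtain a point of $P$ of value at least $z^{SET}$ at which $\pi$ takes an integer value. This contradicts Lemma 1. □

We end the section by determining how good the best set is in the worst case. Let $z^{IP}$ be the integer optimum, and let $p_{\max}=\max_jp_j$.

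**Theorem 2.** *At the root node, $z^{SET}\le z^{IP}+p_{\max}/2\le\frac32z^{IP}$. The factor $3/2$ cannot be reduced.*

*Proof.* Let $S=\{j: p_j>p_{\max}/2\}$. By Lemma 1, $z(S)$ is attained at a vertex $x$ as in Lemma 2. For type (b), round the fractional component down. For type (c), pack the lighter of the two fractional items and discard the other. In both cases we obtain a feasible integer point and lose at most $p_{\max}/2$. Type (a) needs no change. Finally, $p_{\max}\le z^{IP}$ because every item fits.

For tightness, let $p=w=(N,N,2N)$ and $b=3N-1$ with $N\ge2$. Then $z^{IP}=2N$. The points
$$(1-\tfrac1N,1,1),\qquad(1,1-\tfrac1N,1),\qquad(1,1,1-\tfrac1{2N}),\qquad(1,\tfrac1N,1-\tfrac1N)$$
lie in $P$ and have value $3N-1$. Every set has an integer sum at one of them, so $z^{SET}=3N-1$. □

Large sets are necessary for this guarantee. With $n\ge2$ items of weight and profit $N\ge2$ and capacity $2N-1$, every set other than $[n]$ leaves the ratio at $2-1/N$.

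## 4. Deeper Nodes and Other Scoring Rules

We now allow an arbitrary matrix $A$ with $m$ rows. The candidate vectors form a box
$$\Pi=\{\pi\in\mathbb Z^n: l\le\pi\le u\},$$
where $l$ and $u$ are integer vectors with entries in $[-W,W]$ and $W\ge1$ is an integer. Sets correspond to $\Pi=\{0,1\}^n$. We say that $\pi'$ *dominates* $\pi$ if $z^-(\pi')\le z^-(\pi)$ and $z^+(\pi')\le z^+(\pi)$.

**Theorem 3.** *In time $(2nW)^{O(m)}$ times a polynomial in the input length, one can compute a list of admissible vectors of $\Pi$ such that every admissible $\pi\in\Pi$ is dominated by a member of the list.*

The idea is to recover a disjunction by rounding combinations of the rows, as in the cut strengthening of Balas and Jeroslow (1980). The obstacle is that raising a coefficient can help one child and hurt the other. Even with the combinations fixed, this appears to leave a knapsack problem over the rounding decisions. We show that all but two of these decisions can be made by a formula.

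Let $F$ be the set of fractional components of $x^*$, so that $|F|\le m$. By complementing variables, we may assume that $x_j^*=0$ for $j\notin F$. This reflects the corresponding intervals $[l_j,u_j]$ and shifts $\pi x$ by an integer, so it preserves the disjunctions.

Let $B$ be the matrix $A$ with the extra row $-p$, and let $B_j$ be its $j$-th column. Consider the following equations in a row vector $y\in\mathbb R^{m+1}$:
$$y_i=0\quad(i\in[m+1]),\qquad yB_j=t\quad(j\in[n],\ t\in\mathbb Z,\ |t|\le W).$$
Let $\mathcal R$ be the set of vectors $yB$ for which $y$ solves $m+1$ linearly independent equations from this list. Then $\mathcal R=-\mathcal R$ and $|\mathcal R|\le(2n(2W+1))^{m+1}$. We write $(t)_+=\max\{t,0\}$.

**Lemma 3.** *Let $K=\{x\in P: px\ge\zeta\}$ be nonempty, and let $\pi\in\mathbb Z^n$ have entries in $[-W,W]$. There are $\beta\in\mathcal R$ and $\beta_0\in\mathbb R$ such that $\beta x\le\beta_0$ on $K$ and*
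$$\max_{x\in K}\pi x=\beta_0+\sum_j(\pi_j-\beta_j)_+.$$

*Proof.* Write $K=\{x\in[0,1]^n: Bx\le\bar b\}$. By LP duality, the maximum equals
$$\min_{y\ge0}\Big(y\bar b+\sum_j(\pi_j-yB_j)_+\Big).$$
The hyperplanes $yB_j=\pi_j$ divide the nonnegative orthant into pointed polyhedra, and the function being minimized is affine on each. The minimum is therefore attained at a vertex $y$ of one of them. Take $\beta=yB$ and $\beta_0=y\bar b$. □

**Lemma 4.** *Let $\pi\in\Pi$ be admissible with $z^-(\pi)\le z^+(\pi)<z^{LP}$. There are $\alpha,\beta\in\mathcal R$ and a set $E\supseteq F$ with $|E|\le m+2$ such that the vector*
$$\pi'_j=\begin{cases}\pi_j,& j\in E,\\ \min\big\{u_j,\ \lfloor\max\{\alpha_j+\tfrac12,\ \beta_j\}\rfloor\big\},& j\notin E,\end{cases}\tag{4.1}$$
*belongs to $\Pi$, is admissible, and dominates $\pi$.*

*Proof.* Consider the finite set consisting of $z^{LP}$ and all values of $z^-$ and $z^+$ on $\Pi$. Let $\zeta^-$ and $\zeta^+$ be its smallest elements strictly above $z^-(\pi)$ and $z^+(\pi)$, respectively. Put $K^\pm=\{x\in P: px\ge\zeta^\pm\}$. Since $\zeta^-\le\zeta^+\le z^{LP}$, we have
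$$x^*\in K^+\subseteq K^-.$$
Apply Lemma 3 to $-\pi$ on $K^-$ and to $\pi$ on $K^+$. This gives $\alpha,\beta\in\mathcal R$ with $\alpha x\ge\alpha_0$ on $K^-$, $\beta x\le\beta_0$ on $K^+$, and
$$\mu:=\min_{x\in K^-}\pi x=\alpha_0-\sum_j(\alpha_j-\pi_j)_+>\pi_0, \tag{4.2}$$
$$\max_{x\in K^+}\pi x=\beta_0+\sum_j(\pi_j-\beta_j)_+<\pi_0+1. \tag{4.3}$$
The strict inequalities hold because $K^-$ misses the down child and $K^+$ misses the up child.

Let $x\in K^+$. Then $\pi x-\mu<1$. Also $\alpha x\ge\alpha_0$, because $x\in K^-$. Substituting the expression for $\mu$ in (4.2), we get
$$\sum_j\Big[(\pi_j-\alpha_j)_+\,x_j+(\alpha_j-\pi_j)_+\,(1-x_j)\Big]\le\pi x-\mu<1. \tag{4.4}$$

All terms on the left are nonnegative. We use (4.4) at two points. At $x=x^*$, it shows that at most one index $j\notin F$ has $\pi_j\le\alpha_j-\frac12$. Next, let $x$ attain the maximum in (4.3). Equality there forces $x_j=1$ whenever $\pi_j>\beta_j$. So (4.4) shows that at most one index has $\pi_j>\max\{\alpha_j+\frac12,\beta_j\}$.

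Let $E$ consist of $F$ and these at most two indices. For $j\notin E$,
$$\alpha_j-\tfrac12<\pi_j\le\max\{\alpha_j+\tfrac12,\ \beta_j\}. \tag{4.5}$$
Hence $\pi\le\pi'\le u$, so $\pi'\in\Pi$. Moreover $\pi'x^*=\pi x^*$, so $\pi'$ is admissible and has the same $\pi_0$. Since $\pi'\ge\pi$, the down child of $\pi'$ is contained in that of $\pi$. Thus $z^-(\pi')\le z^-(\pi)$.

For the up child, suppose that $j\notin E$ and $\pi_j'>\beta_j$. By (4.1) and (4.5), $\pi_j'\le\alpha_j+\frac12<\pi_j+1$, so $\pi_j'=\pi_j$. Therefore $(\pi'_j-\beta_j)_+\le(\pi_j-\beta_j)_+$ for all $j$. By (4.3), every $x\in K^+$ satisfies
$$\pi'x\le\beta_0+\sum_j(\pi'_j-\beta_j)_+<\pi_0+1.$$
So $z^+(\pi')<\zeta^+$, and the choice of $\zeta^+$ gives $z^+(\pi')\le z^+(\pi)$. □

*Proof of Theorem 3.* Enumerate all $\alpha,\beta\in\mathcal R$, all sets $E\supseteq F$ with $|E|\le m+2$, and all values of the coefficients on $E$. For each choice, form the vector (4.1). Also form every vector of $\Pi$ that agrees with $u$ outside $F$. Keep those vectors that are admissible and lie in $\Pi$. There are $(2nW)^{O(m)}$ choices, and each is handled in polynomial time.

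Let $\pi\in\Pi$ be admissible with $z^-(\pi)\le z^+(\pi)$. If $z^+(\pi)<z^{LP}$, a listed vector dominates $\pi$ by Lemma 4. If $z^+(\pi)=z^{LP}$, raise $\pi_j$ to $u_j$ for all $j\notin F$. The result is listed, its down child is no larger, and its up child has value at most $z^{LP}$.

Negating an admissible vector exchanges its children. To cover the case $z^-(\pi)>z^+(\pi)$, repeat the construction for $-\Pi$ and negate the output. □

**Corollary 2.** *Consider any polynomial-time computable scoring rule that does not rate a disjunction worse when $z^-$ or $z^+$ decreases. For fixed $m$ and polynomially bounded $W$, a best-scoring admissible vector of $\Pi$ can be found in polynomial time. At depth $d\ge1$ of a knapsack search tree without added cuts, a best-scoring set can be found by solving $n^{O(d)}$ LPs.*

*Proof.* Evaluate the list from Theorem 3. At depth $d$, we have $m=d+1$. □

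The corollary covers the max rule, the linear rule (Linderoth and Savelsbergh 1999), and the product rule (Achterberg 2007).

## 5. Hardness Results

The instances in this section have rational data, which can be scaled to integers. We write $\sigma=b-wx$ for the unused capacity at a point $x$.

### 5.1. Branching at nodes of large depth

In the *set selection problem at depth $d$*, we are given a knapsack instance, $d$ constraints of the form $x(C)\le k$ or $x(C)\ge k$ with $C\subseteq[n]$ and $k\in\mathbb Z$, and a number $\zeta$. The question is whether some set has $z(S)\le\zeta$ at the node these constraints describe. The constraints are part of the input and need not come from a particular branching scheme.

The exponential time hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT with $r$ variables cannot be solved in time $O(2^{\delta r})$.

**Theorem 4.** *The set selection problem is NP-complete when $d$ is part of the input. Under ETH, there is $\gamma>0$ such that, for every sufficiently large fixed $d$, it cannot be solved in time $O(L^{\gamma d})$, where $L$ is the input length.*

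*Proof.* A set is checked by solving two LPs, so the problem is in NP. We reduce from $k$-SUM: given finite nonempty sets $A_1,\dots,A_k$ of rationals, are there $t_i\in A_i$ with $\sum_it_i=0$? By scaling and adding copies of $\{0\}$, we may assume that $A_i\subseteq[-\frac16,\frac16]$ and $k\ge6$.

*Construction.* Removing $A_i$ from $(-\frac23,\frac23)$ leaves $|A_i|+1$ open intervals. For each such interval $(g_j,h_j)$, create an item $j$ with
$$w_j=\frac{1-g_j-h_j}2,\qquad p_j=-g_j,\qquad c_j:=w_j-p_j=\frac{1+g_j-h_j}2.$$
Then $c_j\ge\frac1{12}$ and $0<w_j\le\frac{11}{12}$. Let $C_i$ be the set of items created from $A_i$. Add six *filler* items and an item $e$, all with weight and profit $1$, and an item $e'$ with weight and profit $0$. Let $b=11/2$ and $\zeta=5$. The node is described by the equations
$$x_e+x_{e'}+x(C_i)=1,\qquad i\in[k], \tag{5.1}$$
which amount to $d=2k$ branching constraints.

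To obtain positive data, add the sum of the equations (5.1) to the knapsack constraint, and add the sum of their left-hand sides to the objective. Every item then fits, the polytope of the node is unchanged, and its objective values shift by $k$. We work with the unshifted data.

On this polytope $P$, we have $b-px=\sigma+\sum_jc_jx_j$, where the sum is over $C_1\cup\dots\cup C_k$. Hence
$$K:=\{x\in P: px>5\}=\Big\{x\in P:\ \sigma+\sum_jc_jx_j<\tfrac12\Big\}.$$
For $j\in C_i$ and $v\in\{0,1\}$, let $I_j(v)$ be the closed interval with center $v-w_j$ and radius $c_j$. Thus $I_j(0)=[h_j-1,\,g_j]$ and $I_j(1)=[h_j,\,g_j+1]$. We claim that
$$\bigcap_{j\in C_i}\big(I_j(0)\cup I_j(1)\big)=A_i. \tag{5.2}$$
Indeed, the $j$-th union equals $[h_j-1,g_j+1]\setminus(g_j,h_j)$. The intervals $[h_j-1,g_j+1]$ have intersection $[-\frac13,\frac13]$, and removing all $(g_j,h_j)$ from it leaves $A_i$.

*From a solution to a set.* Let $t_i\in A_i$ sum to zero. By (5.2), for each $j\in C_i$ we can choose $\pi_j\in\{0,1\}$ with $|\pi_j-w_j-t_i|\le c_j$. Put $\pi=w$ on the other eight items. By (5.1), $x(C_i)$ does not depend on $i$, so $\sum_it_ix(C_i)=0$. For $x\in K$, it follows that
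$$|\pi x-b|=\Big|-\sigma+\sum_i\sum_{j\in C_i}(\pi_j-w_j-t_i)x_j\Big|\le\sigma+\sum_jc_jx_j<\tfrac12.$$
Thus $\pi x\notin\mathbb Z$ on $K$, and $z(\pi)\le5$ by Lemma 1.

*From a set to a solution.* Let $\pi\in\{0,1\}^n$ satisfy $z(\pi)\le5$. In the points below, unmentioned components are zero.

The point with $x_{e'}=1$, any one filler at $\frac12$, and the other five fillers at $1$ lies in $K$. By (3.1), every filler has coefficient $1$, so $\pi x=\frac{11}2+\pi_{e'}$ at this point. A point with $x_e=1$ and fillers totalling $\frac92$ also lies in $K$, and there $\pi x=\frac92+\pi_e$. By (3.1), these two values are equal. Hence $\pi_e=1$, $\pi_{e'}=0$, and $|\pi x-b|<\frac12$ on $K$.

Let $J$ contain one item from each $C_i$. Then $c(J)\ge\frac12$ and $w(J)\le11\,c(J)$. For $0\le\theta<1/(2c(J))$, put $x_j=\theta$ for $j\in J$, put $x_{e'}=1-\theta$, and let the fillers total $b-\theta w(J)\ge0$. This point lies in $K$ and has $\pi x-b=\theta\sum_{j\in J}(\pi_j-w_j)$. Letting $\theta$ approach its upper limit gives
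$$\Big|\sum_{j\in J}(\pi_j-w_j)\Big|\le c(J). \tag{5.3}$$

Among the intervals $I_j(\pi_j)$ with $j\in C_i$, let $\lambda_i$ be the largest left endpoint and $\rho_i$ the smallest right endpoint. Applying (5.3) to the items that attain the $\lambda_i$, and then to those that attain the $\rho_i$, gives
$$\sum_i\lambda_i\le0\le\sum_i\rho_i.$$
By (5.2), the intersection of these intervals lies in the finite set $A_i$, so $\rho_i\le\lambda_i$. Therefore $\lambda_i=\rho_i\in A_i$ for all $i$, and these numbers sum to zero.

*Conclusion.* A subset sum instance with numbers $a_1,\dots,a_r$ and target $a_0$ is the $k$-SUM instance with sets $\{0,a_i\}$ and $\{-a_0\}$. This proves NP-hardness.

For fixed $d$, we use the standard argument for $k$-SUM (see Pătraşcu and Williams 2010). By the sparsification lemma (Impagliazzo et al. 2001), ETH remains true when $r$ counts both variables and clauses. The usual reduction from 3-SAT then gives $\varepsilon>0$ such that subset sum with $r$ numbers of $O(r)$ bits has no $O(2^{\varepsilon r})$ algorithm. Divide the numbers into $k=\lfloor d/2\rfloor$ nearly equal groups. Let $A_i$ list the subset sums of group $i$, with the target subtracted in one group. The construction above, with one constraint repeated if $d$ is odd, has length and construction time $2^{O(r/d)}r^{O(1)}$. For small $\gamma$ and large $d$, an $O(L^{\gamma d})$ algorithm would contradict the choice of $\varepsilon$. □

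### 5.2. Branching with unrestricted coefficients

The last reduction passes through simultaneous Diophantine approximation, whose hardness is due to Lagarias (1985). We need a version with an odd multiplier and an inverse polynomial tolerance, and we include a proof by the usual Chinese remainder encoding. Let $\|t\|$ be the distance from $t$ to the nearest integer.

**Theorem 5.** *Given a 0-1 knapsack instance and a number $\zeta$, it is NP-hard to decide whether some $\pi\in\mathbb Z^n$ has $z(\pi)<\zeta$ at the root node.*

*Proof.* Take a 3-SAT formula with $r$ variables and three literals per clause. Represent the two literals of variable $i$ by the linear forms $y_i$ and $y_0-y_i$. Let $\mathcal F$ consist of $y_0$, all literal forms, and the form $\ell_1+\ell_2+\ell_3-2y_0$ for each clause with literal forms $\ell_1,\ell_2,\ell_3$. The coefficients $f_0,\dots,f_r$ of each $f\in\mathcal F$ satisfy $\sum_i|f_i|\le5$.

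The formula is satisfiable if and only if some integer vector $y$ satisfies
$$y_0\text{ is odd},\qquad |f(y)|\le1\quad\text{for all } f\in\mathcal F. \tag{5.4}$$
Indeed, up to negating $y$, (5.4) says that $y_0=1$, that each $y_i\in\{0,1\}$, and that each clause has at least one true literal.

*Encoding by one integer.* By the prime number theorem, we can find an even $M\ge4$, polynomially bounded in $r$, and distinct primes $D_1,\dots,D_r\in(3M,3.3M]$. Put $D_0=3M$ and $D=D_0D_1\cdots D_r$. For $f\in\mathcal F$, let $a_f\in(0,1]$ be congruent to $\sum_if_i/D_i$ modulo $1$. We claim that (5.4) is solvable if and only if some integer $q$ satisfies
$$q\text{ is odd},\qquad\|qa_f\|<\frac1{2M}\quad\text{for all } f\in\mathcal F. \tag{5.5}$$

Let $y_i$ be a residue of $q$ modulo $D_i$ of least absolute value. Since $D_0$ is even, $q$ and $y_0$ have the same parity. For the form $f=y_i$, the inequality in (5.5) reads $|y_i|<D_i/(2M)$, which means $|y_i|\le1$. When this holds for all $i$, the bound $|3M/D_i-1|\le\frac1{11}$ gives
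$$qa_f\equiv\sum_i\frac{f_iy_i}{D_i}=\frac{f(y)+\epsilon_f}{3M}\pmod 1,\qquad|\epsilon_f|\le\tfrac5{11}.$$
The last fraction has absolute value below $\frac12$. So $\|qa_f\|<1/(2M)$ if and only if $|f(y)+\epsilon_f|<\frac32$, that is, $|f(y)|\le1$. By the Chinese remainder theorem, every $y\in\{-1,0,1\}^{r+1}$ arises from some $q$ with $0\le q<D$. This proves the claim and shows that we may take $0<q<D$.

*Construction.* Let $\eta=1/(2MD)$. Create $M+2$ fillers with weight and profit $1$. For each $f\in\mathcal F$, create $M$ copies of an item with weight $a_f$ and profit $a_f-\eta$, which is positive because $a_f\ge1/D$. Let $b=M+\frac12$ and $\zeta=b-M\eta$. If $X_f$ is the sum of the variables of the copies for $f$, then
$$K:=\{x\in P: px\ge\zeta\}=\Big\{x\in P:\ \sigma/\eta+\sum_fX_f\le M\Big\}.$$

*From an integer to a disjunction.* Let $q$ satisfy (5.5) with $0<q<D$. Give each filler the coefficient $q$, and give each copy for $f$ the integer $\pi_f$ nearest to $qa_f$. For $x\in K$,
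$$|\pi x-qb|=\Big|-q\sigma+\sum_f(\pi_f-qa_f)X_f\Big|\le M\max\Big\{q\eta,\ \max_f\|qa_f\|\Big\}<\tfrac12.$$
Since $qb$ is half an odd integer, $\pi x\notin\mathbb Z$ on $K$. Hence $z(\pi)<\zeta$ by Lemma 1.

*From a disjunction to an integer.* Suppose that $z(\pi)<\zeta$, so that (3.1) applies to every point of $K$. The set $K$ contains every point with $M$ fillers at $1$, one filler at $\frac12$, and all other components zero. Exchanging a filler at $1$ with the filler at $0$ changes $\pi x$ by an integer, which must be zero. So all fillers have the same coefficient $q$. At these points $\pi x=qb$, so $q$ is odd and $qb=\pi_0+\frac12$.

Fix $f$. Packing any one copy for $f$ and filling the remaining capacity with fillers gives a point of $K$. The values of $\pi x$ at these points differ by integers, so all copies have the same coefficient $\pi_f$. Packing all $M$ copies and filling up in the same way also gives a point of $K$. There $\pi x=qb+M(\pi_f-qa_f)$, so (3.1) yields $|\pi_f-qa_f|<1/(2M)$. Thus $q$ satisfies (5.5). □

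## 6. Final Remarks

The exponential number of sets does not by itself make multi-variable strong branching hard. At the root of a knapsack problem, one chain of at most $n$ sets contains a best set. With a fixed number of constraints, a list of polynomial length does.

All of our results concern a single branching decision, and a best bound need not lead to a smallest tree. We have not run computational experiments, and the enumeration in Theorem 3 is not meant as a practical method. It would be useful to test Algorithm 1 as a heuristic below the root, where it would solve two LPs per added variable in place of up to $2n$ for B3. On the theoretical side, Theorem 1 finds the best bound obtainable with three nodes, whereas Yang et al. (2021) use up to seven nodes for the Chvátal instances with even $n$. We do not know whether the best seven-node tree can be found in polynomial time.
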